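# On Equioscillation in the Best Uniform Approximation by Matrices of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the error matrix of a best approximation, in the entrywise maximum norm, of a real $m\times n$ matrix by matrices of rank at most $k$, where $m\ge n>k\ge 1$. Georgieva and Hofreither showed that for $m=n=k+1$ all entries of the error can be given the same modulus. We prove the sharp equioscillation theorem for every size and rank: some best approximation attains its maximal error in at least $km+n$ entries, and on a nonempty open set of matrices none attains it in more. The count suggested by Chebyshev's theorem, one more than the number of parameters, is larger by $(k-1)(n-k-1)$. It therefore holds for all matrices exactly when $k=1$ or $k=n-1$. Every value between the two counts also occurs on an open set. For $2\le k\le n-2$, we obtain open sets of square matrices whose best approximation is unique but not strongly unique, and cannot be recognized from the positions and signs of its extremal errors.

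## 1 Introduction

We consider the approximation of a real $m\times n$ matrix by matrices of rank at most $k$ in the entrywise maximum norm, where $m\ge n>k\ge1$. The classical theory of uniform approximation rests on equioscillation. The error of a best approximation from a Haar space of dimension $d$ reaches its maximal modulus at $d+1$ or more points, and the signs at these points characterize the optimum. Moreover, the optimum is strongly unique [11]. These properties hold for some nonlinear families and fail for others [1]. Since the matrices of rank $k$ depend on $d=k(m+n-k)$ parameters, it is natural to ask whether $d+1$ extremal entries can always be achieved.

Following work of Pinkus [12] on $\ell_1$-type norms, Georgieva and Hofreither [3, Theorem 4] proved that a nonsingular $n\times n$ matrix has a best approximation of rank $n-1$ for which all $n^2$ entries of the error are extremal. Here $n^2=d+1$, so this is exactly Chebyshev's count. For $k=1$, Daugavet [2] introduced an alternance condition which guarantees optimality among the approximations with a given sign pattern; see also [8]. Gillis and Shitov [4] observed that, with the signs fixed, the rank one problem reduces to linear inequalities.

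Less is known for the ranks in between. Applying the linear theory to each row yields a best approximation with $km$ extremal entries. Building on [9], Morozov, Zheltkov and Osinsky [10] obtained a necessary condition, the two-way alternance, which concerns sets of $k+1$ extremal entries within single rows and columns. The submatrix estimates of [3], recently refined by Ullrich [13], concern the size of the error. To our knowledge, the number of extremal entries has not been determined.

In the present paper, we show that the correct number is $km+n$. It agrees with $d+1$ for $k=1$ and $k=n-1$ and is smaller for every other rank. For square matrices with $1\ll k\ll n$, it is only about half of $d+1$. The loss is not caused by degenerate data, since it occurs on an open set of matrices. For $2\le k\le n-2$, the same construction shows that a unique best approximation need not be strongly unique, and that the signs of the error do not characterize it.

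The lower bound extends the change of variables of [4] to arbitrary rank. Its sharpness is the harder part. We need an approximation whose extremal entries leave $(k-1)(n-k-1)$ tangent directions free, while the curvature of the rank constraint increases the error in every one of them. We obtain it by placing the extremal entries on a cyclic band and writing the curvature term as a sum of integrals of squares.

Section 2 fixes the notation and states the results. Section 3 proves the lower bound, and Section 4 constructs the matrices that attain it. Section 5 treats the smallest new case by an example that can be checked by hand.

## 2 Best approximations and their extremal entries

### 2.1 Problem statement

Throughout, $m\ge n>k\ge1$. The case $m<n$ follows by transposition. For $A\in\mathbb R^{m\times n}$, let
$$|A|_{\max}:=\max_{i,j}|a_{ij}|,\qquad E^k(A):=\min_{\operatorname{rank}G\le k}|A-G|_{\max}.$$
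The minimum exists because the matrices of rank at most $k$ form a closed set. A minimizer is called a *best approximation*. It is *strongly unique* if, for some $c>0$,
$$|A-G'|_{\max}\ge E^k(A)+c\,|G'-G|_{\max}\qquad\text{whenever }\operatorname{rank}G'\le k.$$

**Definition 1.** The *extremal set* of an approximation $G$ to $A$ is the set of positions $(i,j)$ with $|a_{ij}-g_{ij}|=|A-G|_{\max}$. We denote by $\nu_k(A)$ the largest cardinality of the extremal set of a best approximation.

We write $\mathcal M$ for the manifold of matrices of rank exactly $k$, and $T_G$ for its tangent space at $G$. We put
$$d:=\dim\mathcal M=k(m+n-k),\qquad \delta:=(k-1)(n-k-1),$$
so that
$$d+1=km+n+\delta.\tag{1}$$
The restriction of a matrix $H$ to a set $S$ of positions is denoted by $H_S$, and $\langle H,H'\rangle:=\sum_{i,j}h_{ij}h'_{ij}$.

### 2.2 Main results

**Theorem 1.** *Let $m\ge n>k\ge1$.*

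(a) *Every $A\in\mathbb R^{m\times n}$ satisfies $\nu_k(A)\ge km+n$.*

(b) *Every $A$ outside a proper algebraic subset of $\mathbb R^{m\times n}$ satisfies $\nu_k(A)\le d+1$.*

(c) *For every integer $N$ with $km+n\le N\le d+1$, there is a nonempty open set of matrices $A\in\mathbb R^{m\times n}$ with $\nu_k(A)=N$. If $m=n$, this set can be chosen so that each of its matrices has a unique best approximation.*

*Remark 1.* For $m=n=k+1$, part (a) is the entrywise equioscillation result of [3, Theorem 4]. By (1) and part (c), the inequality $\nu_k(A)\ge d+1$ holds for all $A$ if and only if $k\in\{1,n-1\}$.

The two extreme ranks are distinguished in a second way.

**Theorem 2.**

(a) *If $k\in\{1,n-1\}$, then every unique best approximation is strongly unique.*

(b) *If $2\le k\le n-2$, then there is a nonempty open set of $n\times n$ matrices whose best approximation $G^*$ is unique but not strongly unique. Every neighborhood of $G^*$ contains a matrix of rank $k$ which is not even a local minimizer of the error, although it has the same extremal set as $G^*$, the same signs of the error on that set, and the same nonzero signs of all $k\times k$ minors.*

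## 3 Existence of equioscillating approximations

### 3.1 Curves of matrices of bounded rank

In linear approximation, one creates extremal points by moving along a line on which the existing ones stay fixed. The following lemma provides a substitute for such lines in $km+n-1$ independent directions. Along its curves, each column moves on a straight line, but at its own speed.

**Lemma 1.** *Let $G\in\mathcal M$. There is a subspace $L\subset T_G$ with $\dim L\ge km+n-1$ and the following property. For each nonzero $W\in L$, there are continuous functions $\rho_1,\dots,\rho_n:[0,\infty)\to[0,\infty)$, vanishing at $0$, such that*
$$G(\theta):=G+W\operatorname{diag}(\rho_1(\theta),\dots,\rho_n(\theta))\tag{2}$$
*has rank at most $k$ for all $\theta\ge0$, and $\rho_j(\theta)=\theta$ for at least one nonzero column $w_j$ of $W$.*

*Proof.* After permuting the columns, we can write $G=U\,[\,I\ \ B\,]$, where $U\in\mathbb R^{m\times k}$ has rank $k$ and $B=(b_{lj})_{l\le k<j}$. The map
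$$(X,Y)\mapsto W=X\,[\,I\ \ B\,]+U\,[\,0\ \ Y\,]\tag{3}$$
is an isomorphism from $\mathbb R^{m\times k}\times\mathbb R^{k\times(n-k)}$ onto $T_G$.

Consider the graph on $\{1,\dots,n\}$ that joins $l\le k$ to $j>k$ whenever $b_{lj}\neq0$. Let $\kappa$ be its number of components. Call $Y$ *admissible* if there is a $t\in\mathbb R^n$ such that
$$y_{lj}=(t_l-t_j)\,b_{lj}\qquad\text{whenever $l$ and $j$ lie in the same component.}$$
The remaining entries of $Y$ are unrestricted.

The prescribed entries all vanish exactly when $t$ is constant on each component, so they contribute $n-\kappa$ dimensions. There are at least $\kappa-1$ unrestricted entries, because the complete bipartite graph is connected. The admissible matrices therefore form a space of dimension at least $n-1$. Let $L$ be the image under (3) of all pairs with $Y$ admissible. Then $\dim L\ge km+n-1$.

Let $0\ne W\in L$. Choose a component $J$ such that $J':=\{j\in J:w_j\neq0\}$ is nonempty. Adding a constant to $t$ does not change $Y$, so we may assume that $\min_{j\in J'}t_j=0$. Define
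$$\rho_j(\theta):=\frac{\theta}{1+\theta t_j}\quad(j\in J'),\qquad \rho_j(\theta):=0\quad(j\notin J').$$
Only the rank condition remains to be checked.

Let $v_j$ be the $j$-th column of $[\,I\ \ B\,]$. It is supported on the component of $j$, and the $j$-th column of $G$ is $g_j=Uv_j$. With $X':=X+U\operatorname{diag}(t_1,\dots,t_k)$, equation (3) becomes
$$w_j=X'v_j-t_jg_j+z_j,$$
where $z_j$ is a linear combination of the columns $g_l$ with $l\le k$ outside the component of $j$. Hence, for every $j\in J$,
$$(1+\theta t_j)\,g_j(\theta)=(U+\theta X')v_j+\theta z_j.$$
Suppose that none of the factors $1+\theta t_j$ vanishes. Then all columns of $G(\theta)$, including the unchanged ones outside $J$, lie in the span of the $k$ vectors
$$(U+\theta X')e_l\quad(l\le k,\ l\in J),\qquad g_l\quad(l\le k,\ l\notin J),$$
where $e_l$ is the $l$-th unit vector. The finitely many remaining values of $\theta$ follow by continuity. $\square$

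### 3.2 Counting the extremal entries

*Proof of Theorem 1(a).* Choose a best approximation $G$ whose extremal set $S$ is maximal under inclusion. If $S$ contains all positions, we are done, since $mn\ge km+n$. Otherwise $E^k(A)>0$. In this case $G$ has rank $k$, for if its rank were smaller, we could change a single entry and enlarge $S$.

Let $L$ be the space from Lemma 1, and consider the restriction map $L\to\mathbb R^S$.

*The map is injective.* Suppose that $0\neq W\in L$ vanishes on $S$. The curve (2) is unbounded and keeps the entries in $S$ fixed. There is thus a first $\theta$ at which the error in some other entry reaches $E^k(A)$. Then $G(\theta)$ is a best approximation with a larger extremal set, a contradiction.

*The map is not surjective.* Suppose that $W\in L$ satisfies $W_S=(A-G)_S$. Take a smooth curve $G+\theta W+O(\theta^2)$ in $\mathcal M$. Along it, the errors on $S$ have modulus $(1-\theta)E^k(A)+O(\theta^2)$. For small $\theta>0$, all errors are therefore smaller than $E^k(A)$, a contradiction.

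It follows that $|S|\ge\dim L+1\ge km+n$. $\square$

*Remark 2.* The proof shows that the extremal set of every best approximation is contained in that of a best approximation with at least $km+n$ extremal entries. The same argument applies to maximum norms with positive entrywise weights.

*Proof of Theorem 1(b).* If $\nu_k(A)\ge d+2$, then there are a set $S$ of $d+2$ positions and a sign vector $\sigma\in\{\pm1\}^S$ such that
$$A_S\in\{G_S+e\sigma:\ \operatorname{rank}G\le k,\ e\in\mathbb R\}.$$
This semialgebraic subset of $\mathbb R^S$ has dimension at most $d+1$, so it lies in a proper algebraic subset. There are only finitely many choices of $S$ and $\sigma$. $\square$

*Proof of Theorem 2(a).* Let $G$ be the unique best approximation. The claim is trivial if $E^k(A)=0$. Otherwise $G$ has rank $k$, since at lower rank we could alter a single entry. As $\delta=0$, equation (1) gives $L=T_G$ in Lemma 1.

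If $G$ is not strongly unique, there are matrices $G_l\ne G$ of rank at most $k$ with
$$\frac{|A-G_l|_{\max}-E^k(A)}{|G_l-G|_{\max}}\to0.$$
Such a sequence is bounded, so it converges to $G$ by uniqueness. A subsequence of $(G_l-G)/|G_l-G|_{\max}$ converges to a nonzero $W\in T_G$. At each extremal position $p$, we have
$$\operatorname{sgn}(g_p-a_p)\,(G_l-G)_p\le|A-G_l|_{\max}-E^k(A),$$
and hence $\operatorname{sgn}(g_p-a_p)\,w_p\le0$. For small $\theta>0$, the curve (2) therefore consists of best approximations different from $G$. This is a contradiction. $\square$

## 4 Approximations with few extremal entries

We assume $m=n$ until the passage to rectangular matrices in Section 4.3.

### 4.1 A cyclic band

Let
$$Z:=\{z\in\mathbb C:z^n=(-1)^{k-1}\},\qquad \Omega:=\{e^{\pi\mathrm i(k+1-2l)/n}:l=1,\dots,k\}\subset Z.$$
Both sets are invariant under conjugation. Every point of $\Omega$ has a strictly larger real part than every point of $Z\setminus\Omega$. Put
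$$P(x):=\prod_{z\in\Omega}(x-z)=\sum_{t=0}^kp_tx^t.$$
By the $q$-binomial theorem,
$$p_t=(-1)^{k-t}\prod_{l=1}^t\frac{\sin(\pi(k-l+1)/n)}{\sin(\pi l/n)}.$$
Since $k<n$, all these coefficients are real and nonzero.

We extend the column index of any $n\times n$ matrix by the rule $h_{i,j+n}=(-1)^{k-1}h_{ij}$. Define the real matrix $\Lambda$ by
$$\langle\Lambda,H\rangle=\sum_{i=1}^n\sum_{t=0}^kp_t\,h_{i,i+t}.$$
Its support is the cyclic band
$$S_0:=\{(i,j):\ j-i\in\{0,\dots,k\}\pmod n\},\qquad |S_0|=(k+1)n.$$

For $y,z\in Z$, let $F_{y,z}$ be the matrix with entries $y^{-i}z^j/n$. These matrices form a basis of $\mathbb C^{n\times n}$, and we write
$$H=\sum_{y,z\in Z}\hat H(y,z)\,F_{y,z}.$$
The map $H\mapsto\hat H$ is conjugation by a unitary Fourier matrix, so it preserves rank. For real $H$, we have $\hat H(\bar y,\bar z)=\overline{\hat H(y,z)}$. Substituting $\eta=z/y$ gives
$$h_{i,i+t}=\frac1n\sum_{\eta^n=1}\eta^i\sum_{z\in Z}\hat H(z/\eta,z)\,z^t,\tag{4}$$
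and consequently
$$\langle\Lambda,H\rangle=\sum_{y\in Z\setminus\Omega}P(y)\,\hat H(y,y).\tag{5}$$

Our approximations will lie near the real matrix
$$G_0:=\sum_{z\in\Omega}\frac{F_{z,z}}{P'(z)}.$$
It has rank $k$ and satisfies $\langle\Lambda,G_0\rangle=0$. Because $\Omega$ is a geometric progression, each $k\times k$ minor of $G_0$ is a nonzero multiple of a product of two Vandermonde determinants in distinct $n$-th roots of unity. All these minors are therefore nonzero.

Partition $\hat H$ into blocks, with the index $1$ for $\Omega$ and the index $2$ for $Z\setminus\Omega$. For small $H$, the matrix $G_0+H$ has rank $k$ if and only if
$$\hat H_{22}=\hat H_{21}\Big(\operatorname{diag}\big(1/P'(z)\big)_{z\in\Omega}+\hat H_{11}\Big)^{-1}\hat H_{12}.$$
Thus $T_{G_0}$ consists of the real matrices with $\hat H_{22}=0$. Moreover, (5) gives
$$\langle\Lambda,G_0+H\rangle=Q(H)+O(|H|_{\max}^3)\qquad\text{for }G_0+H\in\mathcal M,\tag{6}$$
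where
$$Q(H):=\sum_{y\in Z\setminus\Omega}\ \sum_{z\in\Omega}P(y)P'(z)\,\hat H(y,z)\,\hat H(z,y).\tag{7}$$
By conjugation symmetry, $Q$ is real on real matrices.

### 4.2 Positivity of the curvature term

The tangent directions that leave the band unchanged form the space
$$\mathcal K:=\{H\in T_{G_0}:H_{S_0}=0\}.$$

**Lemma 2.** *The space $\mathcal K$ has dimension $\delta$, and $Q$ is positive definite on $\mathcal K$.*

*Proof.* By (4), a tangent matrix $H$ vanishes on $S_0$ if and only if
$$\sum_{z\in\Omega\cup\eta\Omega}\hat H(z/\eta,z)\,z^t=0,\qquad t=0,\dots,k,\tag{8}$$
for every $n$-th root of unity $\eta$. For different $\eta$, these are Vandermonde systems in disjoint sets of unknowns.

For $\eta=1$, there are $k$ unknowns. The system has rank $k$ and forces all of them to vanish. For $\eta\neq1$, we have $\eta\Omega\ne\Omega$, because the points of $\Omega$ have the nonzero sum $-p_{k-1}$. There are then at least $k+1$ unknowns, and the rank is $k+1$. Since complexification preserves dimensions,
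$$\dim\mathcal K=d-k-(n-1)(k+1)=\delta.$$

Now let $H\in\mathcal K$. For $r=1,\dots,n-1$, put $\zeta_r:=e^{\pi\mathrm ir/n}$, and let $Q_r$ be the sum of the terms in (7) with $z/y=\zeta_r^2$. Then $Q(H)=\sum_rQ_r$. Fix $r$, abbreviate $\zeta=\zeta_r$ and $\eta=\zeta^2$, and define
$$f_r(x):=\sum_{z\in\Omega\cup\eta\Omega}\frac{\hat H(z/\eta,z)}{x-\bar\zeta z}.$$
Expanding at infinity and using (8), we find $f_r(x)=O(|x|^{-k-2})$.

The substitution $z\mapsto\eta\bar z$ preserves $\Omega\cup\eta\Omega$. Since $H$ is real, it gives
$$f_r^*(x):=\overline{f_r(\bar x)}=\sum_{z\in\Omega\cup\eta\Omega}\frac{\hat H(z,z/\eta)}{x-\bar\zeta z}.$$
Consider the rational function
$$\Phi(x):=P(\zeta x)\,P(\bar\zeta x)\,f_r(x)\,f_r^*(x).$$
It is $O(|x|^{-4})$ at infinity, and it equals $|P(\zeta x)f_r(x)|^2$ on the real line.

Its possible poles are the points $x=\bar\zeta z$ with $z\in\Omega\cup\eta\Omega$. At such a point, $\zeta x=z$ and $\bar\zeta x=y$, where $y:=z/\eta$. Hence
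$$\operatorname{Re}z-\operatorname{Re}y=-2\sin(\pi r/n)\operatorname{Im}x.$$
There are three cases.

- If $z\in\Omega$ and $y\in\Omega$, both polynomial factors vanish, and the singularity is removable.
- If $z\notin\Omega$ and $y\in\Omega$, the point lies in the open upper half-plane.
- If $z\in\Omega$ and $y\notin\Omega$, the point lies in the open lower half-plane. It is at most a simple pole, with residue $\zeta P'(z)P(y)\hat H(y,z)\hat H(z,y)$.

The residues in the lower half-plane thus add up to $\zeta Q_r$. Closing the contour there yields
$$\int_{\mathbb R}\Phi(x)\,dx=-2\pi\mathrm i\,\zeta\,Q_r.$$
We solve for $Q_r$, take real parts using $\operatorname{Re}(\mathrm i\bar\zeta)=\sin(\pi r/n)$, and sum over $r$. This gives
$$Q(H)=\frac1{2\pi}\sum_{r=1}^{n-1}\sin\frac{\pi r}{n}\int_{\mathbb R}\big|P(\zeta_rx)f_r(x)\big|^2\,dx.$$
The right-hand side is positive unless all $f_r$ vanish. In that case all coefficients of $\hat H$ vanish, since those with $\eta=1$ are already zero. $\square$

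*Remark 3.* Up to a factor and a shift of the columns, $G_0$ is the frieze pattern of the recurrence with characteristic polynomial $P$; see [7]. Its row space is the cyclically symmetric point of the positive Grassmannian [5]. For nearby matrices of rank $k$ that vanish, like $G_0$, on the diagonals $0,\dots,k-2$, the sum $\sum_ig_{i,i+k}/g_{i,i+k-1}$ is the Marsh–Rietsch superpotential [6] of the row space. Lemma 2 is thus closely related to the nondegeneracy of the positive critical point of that function. The proof above does not use this connection.

### 4.3 Open sets with a prescribed number of extremal entries

We first choose coordinates on $\mathcal M$ near $G_0$. Let $\Sigma=(\sigma_p)$ be the entrywise sign of $\Lambda$, and let $\mathcal Y$ be the space of real matrices $Y$ supported on $S_0$ with $\langle\Lambda,Y\rangle=0$. By Lemma 2, there is a set $R$ of $\delta$ positions outside $S_0$ such that the restriction $\mathcal K\to\mathbb R^R$ is bijective. For $G\in\mathcal M$, define $Y\in\mathcal Y$, $\varphi\in\mathbb R$ and $\xi\in\mathbb R^R$ by
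$$(G-G_0)_{S_0}=Y+\varphi\Sigma,\qquad \varphi=\frac{\langle\Lambda,G\rangle}{\langle\Lambda,\Sigma\rangle},\qquad \xi=(G-G_0)_R.\tag{9}$$

By (6), the differential of $\varphi$ vanishes at $G_0$. The differential of $G\mapsto(Y,\xi)$ at $G_0$ is therefore $H\mapsto(H_{S_0},H_R)$, which is injective on $T_{G_0}$. Since $\dim\mathcal Y+\delta=d$, the pair $(Y,\xi)$ is a system of local coordinates. We write $G=G(Y,\xi)$ and $\varphi=\varphi(Y,\xi)$. The $\xi$-directions at $G_0$ span $\mathcal K$. Hence, by (6) and Lemma 2, the Hessian $\varphi_{\xi\xi}(0,0)$ is positive definite.

For $Y\in\mathcal Y$, a linear combination of the numbers $\sigma_py_p$, $p\in S_0$, with positive coefficients vanishes. By compactness, there is a $c>0$ such that, in the Euclidean norm,
$$\max_{p\in S_0}\sigma_py_p\ge2c\,\|Y\|\qquad\text{for all }Y\in\mathcal Y.\tag{10}$$
We restrict the coordinates to a product of balls on which $\|\nabla_Y\varphi\|\le c$ and $\varphi$ is strictly convex in $\xi$.

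**Lemma 3.** *For every $R'\subset R$, there is a nonempty open set of $n\times n$ matrices whose best approximation is unique, has rank $k$, and has the extremal set $S_0\cup R'$.*

*Proof.* By the implicit function theorem, the equation $\nabla_\xi\varphi(Y,\xi)=\lambda$ has a smooth solution $\xi=\xi(Y,\lambda)$ for small $Y$ and $\lambda$, with $\xi(0,0)=0$. Consider the map
$$\Psi(Y,\lambda,e,C):=G\big(Y,\xi(Y,\lambda)\big)-e\Sigma+e\mathbf 1_{R'}+C.$$
Here $\lambda$ is supported on $R'$, $e$ is real, $\mathbf 1_{R'}$ is the indicator matrix of $R'$, and $C$ is supported outside $S_0\cup R'$. The domain of $\Psi$ has dimension $n^2$.

Suppose that $(\dot Y,\dot\lambda,\dot e,\dot C)$ lies in the kernel of the differential of $\Psi$ at the origin. The entries on $S_0$ give $\dot Y=\dot e\Sigma$, so $\dot e=0$ and $\dot Y=0$. The entries on $R'$ then give $\big(\varphi_{\xi\xi}(0,0)^{-1}\dot\lambda\big)_{R'}=0$, so $\dot\lambda=0$ by positive definiteness. Finally $\dot C=0$. Thus $\Psi$ is a diffeomorphism near the origin.

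It follows that the sufficiently small parameters satisfying
$$\lambda_p>0\quad(p\in R'),\qquad |C|_{\max}<e,$$
are mapped onto a nonempty open set. Let $A=\Psi(Y,\lambda,e,C)$ belong to it, and put $\xi:=\xi(Y,\lambda)$ and $G^*:=G(Y,\xi)$. Then $|A-G^*|_{\max}=e$, and the extremal set of $G^*$ is $S_0\cup R'$.

Let $\tilde G$ be any matrix of rank at most $k$ with $|A-\tilde G|_{\max}\le e$. Then $|\tilde G-G^*|_{\max}\le2e$. For sufficiently small parameters, $\tilde G$ therefore lies in the coordinate neighborhood, say $\tilde G=G(\tilde Y,\tilde\xi)$. The error bound implies
$$\sigma_p(\tilde G-G^*)_p\le0\quad(p\in S_0),\qquad \tilde\xi_p\ge\xi_p\quad(p\in R').$$
Using (9) and (10), then the bound on $\nabla_Y\varphi$, and then convexity, we obtain
$$\begin{aligned}
0&\ge2c\,\|\tilde Y-Y\|+\varphi(\tilde Y,\tilde\xi)-\varphi(Y,\xi)\\
&\ge c\,\|\tilde Y-Y\|+\varphi(Y,\tilde\xi)-\varphi(Y,\xi)\\
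&\ge c\,\|\tilde Y-Y\|+\lambda\cdot(\tilde\xi-\xi)\ \ge\ 0.
\end{aligned}$$
Equality holds throughout. Hence $\tilde Y=Y$, and strict convexity gives $\tilde\xi=\xi$. So $G^*$ is the unique best approximation. $\square$

*Proof of Theorem 1(c).* Write $N=km+n+s$ with $0\le s\le\delta$. Let $\mathcal O$ be the open set from Lemma 3 for some $R'$ with $|R'|=s$. This settles the case $m=n$.

For $m>n$, let $\mathcal U$ be the set of matrices $A$ whose upper $n\times n$ block $A'$ belongs to $\mathcal O$ and whose other entries have modulus less than $e:=E^k(A')$. This set is open because $E^k$ is continuous.

Let $G^*$ be the best approximation to $A'$, and let $V$ be its $k$-dimensional row space. Appending zero rows to $G^*$ shows that $E^k(A)=e$. The best approximations to $A$ are therefore exactly the matrices with upper block $G^*$ in which each further row $a$ of $A$ is approximated by a point of the polytope
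$$\{g\in V:\|a-g\|_\infty\le e\}.$$
A vertex of this polytope has at least $k$ extremal coordinates. Thus, on $\mathcal U$,
$$\nu_k(A)\ge(k+1)n+s+k(m-n)=N.$$

A point of the polytope with $k+1$ extremal coordinates $J$ can exist only if $a_J\in e\sigma+\{g_J:g\in V\}$ for some sign vector $\sigma$. For fixed $A'$, this confines $a$ to finitely many proper affine subspaces. Choosing the further rows outside them, we obtain a matrix in $\mathcal U$ with $\nu_k(A)=N$.

Finally, the set $\{A:\nu_k(A)\ge N+1\}$ is closed. Indeed, along a convergent sequence in this set, choose best approximations with at least $N+1$ extremal entries. They are bounded, so a subsequence converges and has a fixed extremal set. Its limit is a best approximation to the limit matrix, and these entries remain extremal. Removing this closed set from $\mathcal U$ leaves a nonempty open set on which $\nu_k=N$. $\square$

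*Proof of Theorem 2(b).* Here $\delta>0$. Take the open set from Lemma 3 with $R'=\emptyset$, so that $\nabla_\xi\varphi(Y,\xi)=0$ at $G^*=G(Y,\xi)$. For $\tilde\xi\ne\xi$ close to $\xi$, equation (9) shows that $\tilde G:=G(Y,\tilde\xi)$ satisfies
$$(\tilde G-A)_{S_0}=\big(e+\varphi(Y,\tilde\xi)-\varphi(Y,\xi)\big)\,\Sigma.$$
Its other errors remain smaller than $e$ in modulus. Thus $\tilde G$ has the same extremal set and error signs as $G^*$. If the coordinate neighborhood is small enough, the $k\times k$ minors of both matrices have the same nonzero signs as those of $G_0$.

By strict convexity, moving $\tilde\xi$ toward $\xi$ decreases the error, so $\tilde G$ is not a local minimizer. Moreover,
$$|A-\tilde G|_{\max}-e=O(\|\tilde\xi-\xi\|^2),\qquad |\tilde G-G^*|_{\max}\ge\|\tilde\xi-\xi\|_\infty.$$
This rules out strong uniqueness. $\square$

## 5 The case of $4\times4$ matrices

The first case with $\delta>0$ is $m=n=4$ and $k=2$. Chebyshev's count is then $13$, whereas $km+n=12$. The following example attains the smaller number, and its verification is independent of Section 4.

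**Example 1.** Let
$$A=\begin{pmatrix}-1&4&2&3\\-3&-1&4&5\\-2&-3&-1&4\\-4&-5&-3&-1\end{pmatrix},\qquad G^*=3\begin{pmatrix}0&1&1&1\\-1&0&1&2\\-1&-1&0&1\\-1&-2&-1&0\end{pmatrix}.$$
The matrix $G^*$ has rank $2$, and
$$G^*-A=\begin{pmatrix}1&-1&1&0\\0&1&-1&1\\-1&0&1&-1\\1&-1&0&1\end{pmatrix}$$
has twelve extremal entries. We show that $G^*$ is the only matrix $G$ of rank at most $2$ with $|A-G|_{\max}\le1$. Write
$$G=3\begin{pmatrix}-x_1&b_1&c_1&u_1\\-u_2&-x_2&b_2&c_2\\-c_3&-u_3&-x_3&b_3\\-b_4&-c_4&-u_4&-x_4\end{pmatrix}.$$
The error bound gives
$$x_i\ge0,\qquad b_i\ge1,\qquad u_i>0,\qquad 0<c_1,c_3\le1,\qquad 0<c_2,c_4\le2.$$

The minor on rows $1,2,3$ and columns $2,3,4$ vanishes, and so do its cyclic shifts. With indices taken modulo $4$, this reads
$$\begin{aligned}
0={}&b_ib_{i+1}b_{i+2}+b_{i+1}u_iu_{i+2}-c_ic_{i+1}u_{i+2}\\
&+b_ic_{i+1}x_{i+2}+b_{i+2}c_ix_{i+1}+u_ix_{i+1}x_{i+2}\\
\ge{}&1+u_iu_{i+2}-2u_{i+2}.
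\end{aligned}\tag{11}$$
Put $\mu:=\min\{u_i,u_{i+2}\}$. Applying (11) to $i$ and to $i+2$, we get
$$1+\mu^2\le1+u_iu_{i+2}\le2\mu.$$
Hence all $u_i$ equal $1$, and (11) is an equality for every $i$. This forces $x_i=0$, $b_i=1$ and $c_ic_{i+1}=2$, so $G=G^*$. Consequently $E^2(A)=1$ and $\nu_2(A)=12$.
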